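# The limit of synchronous operation for grid forming normal forms

Claude

*Autonomous unpublished manuscript*

## Abstract

The normal form of Kogler, Plietzsch, Schultz and Hellmann describes a grid forming device by a linear system with any number of internal variables. It was proposed as a basis for technology independent statements and as a specification for future devices. We determine how far these uses can be taken in deciding whether a grid can run synchronously, when only the droop characteristics are fixed. We consider internally stable normal forms coupled by static resistive-inductive lines.

The time averages of every synchronous trajectory solve the semidefinite relaxation of the power flow equations. We prove a converse for conventional droop, and for almost every other droop. Each periodic voltage waveform whose average solves the relaxation is arbitrarily close to a locally exponentially stable solution for suitable normal forms. These are tailored to the network and the waveform, and the set-points may need an arbitrarily small change. Solutions of higher rank thus describe stable operation. We construct networks of $N$ nodes that stay synchronized in this way at a load at least $N/(16\log_2N)$ times that of their last power flow solution.

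## Introduction

The load that a power grid can carry is usually identified with the load at which its power flow equations cease to have a solution. This presumes that a synchronized grid sits in a steady state. Grid forming inverters, however, can be programmed with a great variety of dynamics. It is therefore natural to ask which limits hold whatever the control, and which merely reflect the controls now in use.

Kogler, Plietzsch, Schultz and Hellmann [1] provided a setting for this question. In their normal form, the logarithmic derivative of the complex voltage is the output of a linear system. Its inputs are the local errors in squared voltage, active power and reactive power. They proved stability conditions for a device with one internal variable at an infinite bus, and suggested using the normal form to specify future designs.

Normal forms with more internal variables have since been identified from measurements [2]. The stability conditions have been extended to heterogeneous networks with uniform $R/X$ ratio [3], and to an exact criterion for lossless networks [4]. Arbitrary power flows can be stabilized by a control that uses information from neighboring nodes, and so lies outside the normal form class [5]. All of these stability results concern steady states.

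This paper drops the restriction to steady states and allows any number of internal variables. We find that the limit of synchronous operation is set by the semidefinite relaxation of the power flow equations [6]. No normal form can exceed this limit. Our main result is that normal forms can come arbitrarily close to it, on stable periodic orbits and without communication or external clocks. An example shows that the gain over all steady states can be almost linear in the size of the network.

## Results

### A. Modeling power grids

*Notational aside:* A star denotes complex conjugation and a dagger the conjugate transpose. The mean of a $2\pi$-periodic function is written $\langle\cdot\rangle$. A matrix is Hurwitz if its eigenvalues have negative real parts. We work in the frame rotating at the nominal frequency.

#### 1. Node model

Write the voltage at node $n$ as $u_n=e^{\sigma_n+i\phi_n}$, and put $\theta_n=(\sigma_n,\phi_n)^T$. Let $y_n=(\rho_n^2,p_n,q_n)^T$ collect the squared amplitude and the active and reactive power. Its deviation from the set-point is $\delta y_n=y_n-y_{0,n}$. Expanded around the set-point, the normal form of [1] reads

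$$
\dot\theta_n=B_n^u\xi_n+E_n^u\delta y_n,\qquad
\dot\xi_n=B_n^\xi\xi_n+E_n^\xi\delta y_n, \tag{1}
$$

with real matrices and internal variables $\xi_n$. As in [3], we ask that the linear system be stable by itself.

**Assumption 1 (Internal stability).** *Each $B_n^\xi$ is Hurwitz. Its dimension is arbitrary.*

The static gain of (1) is the $2\times3$ matrix

$$
D_n=E_n^u-B_n^u(B_n^\xi)^{-1}E_n^\xi .
$$

A steady state with frequency offset $\omega$ satisfies $D_n\delta y_n=(0,\omega)^T$. Multiplying the first row of $D_n$ by a nonzero number does not change this relation. We call $D_n$, up to such a factor, the *droop* of the node. The droop is *conventional* if

$$
D_n=-\begin{pmatrix}1&0&\chi_n\\0&\kappa_n&0\end{pmatrix},\qquad \chi_n\ge0,\quad \kappa_n>0 .
$$

The normal forms of the droop controlled inverter and the third order machine in [1] are of this kind.

#### 2. Networked model

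We use the line model from the main text of [1].

**Assumption 2 (Static lines).** *The network is connected and has $N\ge2$ nodes. Each line is a series impedance with nonnegative resistance and positive reactance. The nodal currents are $Yu$, where $Y$ is the admittance matrix.*

Thus $Y$ is symmetric with zero row sums, and $\Im Y_{nm}>0$ for neighbors $n,m$. The inputs are linear in the matrix $W=uu^\dagger$, a fact also used in [5]:

$$
\rho_n^2=W_{nn},\qquad p_n+iq_n=\sum_m Y_{nm}^*W_{nm}.
$$

We use these formulas to define $y_n[W]$ for every Hermitian $W$.

A trajectory is *synchronous* if it exists for all $t\ge0$ and all $\sigma_n$ and all differences $\phi_n-\phi_m$ stay bounded.

A global phase shift moves $\theta\in\mathbb R^{2N}$ along $\mathbf e=(0,1,\dots,0,1)^T$. By a *stable cycle* we mean a solution that is periodic modulo such shifts, and whose Poincaré map on the quotient has all eigenvalues inside the unit circle. A stable cycle is synchronous and attracts nearby trajectories exponentially, up to shifts of phase and time.

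### B. An averaging law

#### 1. Derivation

Equations (1) imply the exact identity

$$
\frac{d}{dt}\left(\theta_n-B_n^u(B_n^\xi)^{-1}\xi_n\right)=D_n\delta y_n . \tag{2}
$$

On a synchronous trajectory $\delta y_n$ is bounded, and hence so is $\xi_n$. The averages $T^{-1}\int_0^Tuu^\dagger dt$ are bounded and positive semidefinite. Take any sequence $T\to\infty$ along which they converge, and average (2) over $[0,T]$. The first component on the left tends to zero. The second has the same limit at every node, since phase differences are bounded. This proves the following.

**Theorem 1 (Averaging law).** *Under Assumptions 1 and 2, every accumulation point $W$ of the time averages of $uu^\dagger$ along a synchronous trajectory satisfies, for some $\omega\in\mathbb R$,*

$$
W\succeq0,\qquad D_n\big(y_n[W]-y_{0,n}\big)=(0,\omega)^T\quad\text{for all }n. \tag{3}
$$

#### 2. Interpretation

With $W=uu^\dagger$, equations (3) are the power flow equations of the droop controlled grid. Without the rank condition they are its semidefinite relaxation. Infeasibility of such a relaxation is a known certificate that no power flow solution exists [7]. For normal forms it also excludes periodic, quasiperiodic and chaotic synchronous motion, whatever the internal variables.

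On two nodes, relaxing the rank does not affect solvability. Eliminating $\omega$ leaves three linear equations on the four-dimensional space of Hermitian matrices. A line of solutions through $W\succeq0$ must meet the boundary of the semidefinite cone, where the rank is at most one.

On larger networks, (3) may have only solutions of higher rank. These are commonly regarded as having no physical meaning [8]. The question is whether Theorem 1 can be sharpened to exclude them.

### C. The averaging law cannot be improved

#### 1. Statement

A *waveform* is a continuous $2\pi$-periodic function $\theta^\circ$ with values in $\mathbb R^{2N}$. We denote its voltages by $u^\circ$.

**Theorem 2 (Realization).** *Fix a network satisfying Assumption 2, conventional droops, and set-points. Let $\theta^\circ$ be a waveform such that $\langle u^\circ u^{\circ\dagger}\rangle$ solves (3) with offset $\omega$. Let $\nu>0$ and $\epsilon_0>0$.*

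*Then there are set-points within $\epsilon_0$ of the given ones, and normal forms with the given droops satisfying Assumption 1, for which the network has a stable cycle*

$$
\theta(t)=\tilde\omega t\,\mathbf e+\tilde\theta(\tilde\nu t).
$$

*Here $\tilde\theta$ is a waveform, and $\|\tilde\theta-\theta^\circ\|_\infty$, $|\tilde\nu-\nu|$ and $|\tilde\omega-\omega|$ are less than $\epsilon_0$. For each network, the same holds for Lebesgue almost every choice of general matrices $D_1,\dots,D_N$.*

The period is arbitrary. In particular, the modulation can be as slow as the static line model requires.

**Corollary (The limit of synchronous operation).** *Fix a network and droops as in Theorem 2. The set-points at which some normal forms with these droops, satisfying Assumption 1, have a stable cycle form a dense subset of the set-points at which (3) is solvable. Every solution $W$ of (3) is a limit of time averages of such cycles.*

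*Proof.* The inclusion is Theorem 1. For the converse, write $W$ as the mean of $N$ matrices $uu^\dagger$. Perturb the vectors so that no entry vanishes, and take logarithms. Visit the resulting points for equal times, with short continuous transitions. This gives a waveform whose average is arbitrarily close to $W$. Each $D_n$ has rank two, so a small change of set-points makes this average solve (3). Theorem 2 now applies. ∎

#### 2. Construction

We give every node one damped resonator $z_\alpha\in\mathbb C$ for each harmonic $k=1,\dots,K$, where $\alpha=(n,k)$. We also give it a slow variable $x_n\in\mathbb R^2$:

$$
\begin{aligned}
\dot z_\alpha&=ik\nu z_\alpha+\epsilon g_\alpha(M_\alpha\delta y_n-z_\alpha),\\
\dot x_n&=\tau\epsilon\,G_n(D_n\delta y_n-x_n),\\
\dot\theta_n&=x_n+\epsilon\,G_n(D_n\delta y_n-x_n)+\sum_{k=1}^K2\Re\big[(1,\lambda_\alpha)^T\dot z_\alpha\big].
\end{aligned}\tag{4}
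$$

Here $\epsilon,\tau,g_\alpha>0$, $\lambda_\alpha\in\mathbb C$, $M_\alpha\in\mathbb C^{1\times3}$, and $-G_n$ is a real Hurwitz matrix. Substituting the first line into the third gives a normal form (1) with $2K+2$ internal variables. It satisfies Assumption 1 and has static gain $D_n$.

The first resonator at node 1 sustains its own oscillation through the nonlinearity of $y_1$. We call it the *clock*. The other resonators are driven by the harmonics present in their local measurements.

The difficulty is that each resonator also changes what it measures, both directly and through the network. The three inputs of the normal form suffice to cancel this feedback. One complex condition on $M_\alpha$ produces the desired harmonic. Two more make the drive insensitive, to first order, to the resonator's own amplitude and phase once all faster resonators have responded.

Appendix A shows that these conditions can be met for a dense set of waveforms. Appendix B chooses the time scales and proves stability.

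### D. Synchrony beyond the last power flow solution

The following network has two transport tasks that obstruct each other in every steady state, but can be performed in turns.

**Example (A loaded path with a hub).** Let $s\ge3$ be an integer, $\ell=2^s$ and $L=s(\ell-1)$. Define positive weights by

$$
\sum_{l=0}^Lw_lz^l=\left(\frac{1+z+\dots+z^{\ell-1}}{\ell}\right)^s .
$$

The network is lossless and has $N=2L+2$ nodes:

- Path nodes $0,\dots,L$ are joined in sequence by lines of susceptance $1$.
- A hub is joined to each path node $l$ with susceptance $\eta w_l$.
- For each $l=1,\dots,L$, a tap node is joined to $l-1$ and to $l$ with susceptance $\eta$.

All droops are conventional, with $\kappa_n=1$ and $\rho_{0,n}=1$. We take $\chi_n=\eta^{-2}$ at the taps and $\chi_n=0$ elsewhere. At load $\Lambda\ge0$ the nonzero power set-points are

$$
p_{0,l}=\Lambda(\delta_{l0}-\delta_{lL}+\eta w_l),\qquad
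p_{0,\mathrm{hub}}=-\Lambda\eta,\qquad
q_{0,\mathrm{tap}}=-\Lambda\eta/4 .
$$

At $\Lambda=0$ the flat voltage profile is a steady state. Power sent along the path twists its phases, so that the flows into the hub nearly cancel. The taps exclude the solutions with obtuse angles along the path.

**Theorem 3 (Size of the gain).** *For every $s\ge3$ and all sufficiently small $\eta>0$, the following hold.*

*(a) There is no steady state, stable or unstable, at any load $\Lambda\ge4/\ell$. This remains true if every entry of the set-points is changed by at most $\eta^2$.*

*(b) At $\Lambda=1/2$, after some such change, there are normal forms with these droops, satisfying Assumption 1, for which the network has a stable cycle.*

Since $\ell\le N\le2s\ell$, the ratio of the two loads is $\ell/8\ge N/(16\log_2N)$. The proof is in Appendix C.

### E. Relation to other results

The argument for Theorem 1 is Volterra's averaging principle from population dynamics [9]. It applies because $\dot u_n/u_n$ depends linearly on the internal variables and on $uu^\dagger$.

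That periodic operation can convexify a set of steady states is a classical idea in optimal periodic control [10]. Convex hulls of power injection regions were studied in [11]. With centrally prescribed voltages, reaching the convex hull would be immediate. The content of Theorem 2 is that the motion can be generated and stabilized by autonomous devices that are linear in their local measurements, internally stable and of prescribed droop. To our knowledge this converse is new.

The proof uses three established tools: stabilization by a hierarchy of gains, due to Fisher and Fuller [12], first order averaging [13], and averaging along a stable cycle in the manner of Pontryagin and Rodygin [14].

## Discussion

If only the droops are known, the relaxation (3) is the strongest closed condition that can be imposed on the long run averages of a synchronous network of normal forms. In particular, the absence of a power flow solution does not imply loss of synchrony. Read as a specification for future designs, the normal form reaches the semidefinite limit and goes no further.

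These are existence results. The devices in Theorem 2 depend on the network and the waveform, and their stability is local. We do not claim that they are also stable at ordinary steady states or when disconnected. The construction may reverse the sign of the amplitude row of $D_n$.

We impose no current or voltage limits. The example uses very different line strengths and large voltage excursions. Finally, Theorem 1 is exact for (1), but need not hold for a device that (1) only approximates.

It remains open how many internal variables are needed for a given gain in load, and whether the limit changes if a prescribed steady state must stay stable as well.

## Appendix A: The resonator gains

### 1. Definition

Number the $R=NK$ resonators as follows. Those with $k\ge2$ come first. Those with $k=1$ follow in order of nonincreasing graph distance from node 1. The clock is then number $R$. For every other resonator $\alpha=(n,k)$, some neighbor $m$ of $n$ has its resonator $(m,1)$ later than $\alpha$.

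Consider the waveforms

$$
\theta_n(\psi)=\vartheta_n+\sum_{k=1}^K2\Re\big[(1,\lambda_\alpha)^Ta_\alpha e^{ik\psi}\big], \tag{5}
$$

with $\vartheta\in\mathbb R^{2N}$, complex $a_\alpha$ for $\alpha<R$, and real $a_R=r$. Put

$$
\hat y_\alpha=\langle y_ne^{-ik\psi}\rangle\in\mathbb C^3,\qquad
\zeta=\hat y_R/r,\qquad
h_n=D_n(\langle y_n\rangle-y_{0,n}).
$$

Differentials refer to variations of $(a,r,\vartheta)$, with all $\lambda_\alpha$ and $M_\alpha$ held fixed. They do not depend on the set-points. We choose the gains while solving the linear equations

$$
da_\alpha=M_\alpha\,d\hat y_\alpha\quad(\alpha<R),\qquad \Re(M_R\,d\zeta)=0 \tag{6}
$$

by successive elimination.

Suppose that $da_1,\dots,da_{\alpha-1}$ have been eliminated, with $\alpha<R$. Then

$$
d\hat y_\alpha=v_\alpha\,da_\alpha+\tilde v_\alpha\,da_\alpha^*+\text{terms in the remaining variables}.
$$

If $\Delta_\alpha=\det(\hat y_\alpha,v_\alpha,\tilde v_\alpha)\ne0$, define $M_\alpha$ by

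$$
M_\alpha\hat y_\alpha=a_\alpha,\qquad M_\alpha v_\alpha=M_\alpha\tilde v_\alpha=0 . \tag{7}
$$

The right side of equation $\alpha$ in (6) no longer contains $da_\alpha$, so the elimination continues.

At the last step, $d\zeta=\zeta'\,dr+$ terms in $d\vartheta$. We introduce a further parameter $\mu\in\mathbb C^{1\times3}$ and set $M_R=\mu/(\mu\zeta)$. If $\Re(M_R\zeta')\ne0$, we can eliminate $dr$ and obtain

$$
dh=J\,d\vartheta .
$$

Phase symmetry gives $J\mathbf e=0$. We call $J$ *regular* if every principal submatrix that omits at least one phase index is invertible, and the bordered matrix

$$
\begin{pmatrix}J&\mathbf e\\\mathbf e^T&0\end{pmatrix}
$$

is invertible.

The parameters $(\vartheta,a,r,\lambda,\mu)$ are *good* if

- $r$, all $\Delta_\alpha$, $\mu\zeta$ and $\Re(M_R\zeta')$ are nonzero,
- $\zeta$ and $\zeta'$ are linearly independent over $\mathbb C$, and
- $J$ is regular.

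**Lemma 1.** *For conventional droops, and for almost every choice of general droops, the good parameters are open and dense.*

The rest of this appendix proves the lemma.

### 2. Reduction to the clock

Every Fourier coefficient above is real analytic on the whole parameter space, which is a real vector space. Each quantity required to be nonzero is rational in these coefficients, their derivatives, the parameters, and their conjugates. For linear independence we use the Gram determinant. The denominators involve only quantities required to be nonzero at earlier steps.

Clearing denominators and multiplying squared moduli gives a real analytic function $\Phi$ such that the good set is $\{\Phi\ne0\}$. It therefore suffices to find one good point.

Moreover, $\Phi$ is polynomial in the entries of the $D_n$. A point that is good for one choice of droops is thus good for almost every choice. Since there are countably many $K$, one null set of droops can be excluded for all of them. We include in it the droops of rank less than two. From now on the droops are conventional.

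Let *system $\alpha$* be the construction with resonators $1,\dots,\alpha-1$ deleted. We show that if system $\alpha+1$ has a good point, then so does system $\alpha$.

It is convenient to use

$$
f_n=u_n^*\sum_{l\ne n}Y_{nl}u_l,\qquad p_n-iq_n=Y_{nn}\rho_n^2+f_n .
$$

Passing from $y_n$ to $(\rho_n^2,f_n,f_n^*)$ is an invertible complex linear change of coordinates. It multiplies $\Delta_\alpha$ by a nonzero constant and reparametrizes $\mu$. We also use the modified Bessel functions, defined by $e^{b\cos\psi}=\sum_lI_l(b)e^{il\psi}$. They are positive for $b>0$.

Let $\alpha=(n,k)$, and let $(m,1)$ be a later resonator at a neighbor of $n$. Evaluate system $\alpha$ at the waveform $u_m=e^{b\cos\psi}$, with $b>0$ and all other voltages equal to $1$. In particular $a_\alpha=0$. A variation of $a_\alpha$ gives

$$
d\rho_n^2=2\,d\sigma_n,\qquad df_n=f_n(d\sigma_n-i\,d\phi_n).
$$

For $l\neq0$, the $l$-th Fourier coefficient of $f_n$ is $Y_{nm}I_l(b)$. Hence $v_\alpha$ has first entry $2$, and

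$$
\begin{aligned}
\hat y_\alpha&=I_k(b)\,\big(0,\;Y_{nm},\;Y_{nm}^*\big)^T,\\
\tilde v_\alpha&=I_{2k}(b)\,\big(0,\;(1-i\lambda_\alpha^*)Y_{nm},\;(1+i\lambda_\alpha^*)Y_{nm}^*\big)^T .
\end{aligned}
$$

Therefore

$$
|\Delta_\alpha|=4|\lambda_\alpha|\,|Y_{nm}|^2I_k(b)I_{2k}(b).
$$

So in system $\alpha$, the function $\Delta_\alpha$ does not vanish identically on $\{a_\alpha=0\}$.

The good points of system $\alpha+1$ are dense. We can therefore choose one of them, together with $\lambda_\alpha$, such that $\Delta_\alpha\ne0$ at $a_\alpha=0$. There (7) gives $M_\alpha=0$, and (6) gives $da_\alpha=0$. All later quantities coincide with those of system $\alpha+1$. The point is thus good for system $\alpha$.

### 3. The clock

It remains to find a good point of system $R$. Take $\lambda_R=0$. Then

$$
\rho_1^2=\varrho\,e^{4r\cos\psi},\qquad f_1=F\,e^{2r\cos\psi},
$$

where $\varrho$ and $F$ depend only on $\vartheta$. Consequently

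$$
\zeta=\frac1r\big(\varrho I_1(4r),\,FI_1(2r),\,F^*I_1(2r)\big)^T,\qquad
\langle\rho_1^2\rangle=\varrho I_0(4r),\qquad \langle f_1\rangle=FI_0(2r).
$$

We evaluate at $\vartheta=0$, where $\varrho=1$ and $F=-Y_{11}\neq0$, and at small $r>0$. Up to $O(r^3)$, the logarithmic derivatives of

$$
I_1(4r)/r,\quad I_1(2r)/r,\quad I_0(4r),\quad I_0(2r)
\qquad\text{are}\qquad 4r,\quad r,\quad 8r,\quad 2r. \tag{8}
$$

The first two differ, so $\zeta$ and $\zeta'$ are independent. It follows that $\mu\zeta\ne0$ and $\Re(M_R\zeta')\ne0$ for an open dense set of $\mu$.

Each regularity condition concerns one of the following linear systems $\mathcal S$.

- For a principal submatrix, $dh$ vanishes at the retained indices and $d\vartheta$ vanishes at the omitted ones.
- For the bordered matrix, $dh+\mathbf e\,d\omega=0$ and $\mathbf e^Td\vartheta=0$, with an additional unknown $d\omega$.

We need $\mathcal S$, together with $\Re(M_R\,d\zeta)=0$, to have only the zero solution.

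First consider $\mathcal S$ alone, with $r=0$ and $dr=0$. Then all voltages equal $1$, and $dp-i\,dq=Y\,du$ with $du=d\sigma+i\,d\phi$. This gives $\sum_ndp_n=0$ and

$$
\sum_n(d\sigma_n\,dq_n+d\phi_n\,dp_n)=\sum_{n<m}\Im(Y_{nm})\,|du_n-du_m|^2 . \tag{9}
$$

In the bordered case $\kappa_n\,dp_n=d\omega$, so $d\omega=0$ and $dp=0$. In all cases, then, $d\phi_n\,dp_n=0$ at every node. Also, either $d\sigma_n=0$ or $2\,d\sigma_n+\chi_n\,dq_n=0$, so $d\sigma_n\,dq_n\le0$.

By (9), $du$ is constant across the network. Hence $dq=0$, and so $d\sigma=0$. The omitted phase, or the condition $\mathbf e^Td\vartheta=0$, gives $d\phi=0$.

By continuity, for small $r>0$ the solutions of $\mathcal S$ are the multiples of a unique solution with $dr=1$. We claim that $d\zeta\ne0$ for this solution. Otherwise (8) gives

$$
d\varrho=-4r+O(r^3),\qquad dF/F=-r+O(r^3).
$$

Since $d\varrho\ne0$, the amplitude index of node 1 is retained. Its equation in $\mathcal S$ is $d\langle\rho_1^2\rangle+\chi_1\,d\langle q_1\rangle=0$. But (8) also gives

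$$
d\langle\rho_1^2\rangle=4r+O(r^3),\qquad d\langle f_1\rangle=-Y_{11}r+O(r^3),
$$

and hence $d\langle q_1\rangle=-3r\,\Im Y_{11}+O(r^3)$. As $\Im Y_{11}<0$ and $\chi_1\ge0$, this is a contradiction.

The first entry of $\zeta$ is positive and that of $d\zeta$ is real. Since $d\zeta\ne0$, it follows that $d\zeta\notin i\mathbb R\,\zeta$. The ratio $\mu\,d\zeta/(\mu\zeta)$ is therefore either a constant with nonzero real part or a nonconstant holomorphic function of $\mu$. In both cases $\Re(M_R\,d\zeta)\ne0$ for an open dense set of $\mu$.

There are finitely many systems $\mathcal S$, so one $\mu$ serves for all. This gives a good point of system $R$. Downward induction on $\alpha$ proves Lemma 1. ∎

## Appendix B: Proof of Theorem 2

We repeatedly use a standard fact about two time scales.

**Lemma 2.** *Let $A$ be invertible. As $g\to0^+$, the eigenvalues of*

$$
\begin{pmatrix}A+o(1)&B+o(1)\\g\,(C+o(1))&g\,(E+o(1))\end{pmatrix}
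$$

*consist of those of $A$, up to $o(1)$, and $g$ times those of $E-CA^{-1}B$, up to $o(g)$.*

*Proof.* The first group follows by continuity. For the second, write the eigenvalue as $g\lambda$ and divide the lower rows of the characteristic determinant by $g$. The result converges locally uniformly to $\det A\,\det(E-CA^{-1}B-\lambda I)$, so the corresponding zeros converge. ∎

We call the Schur complement $E-CA^{-1}B$ the *pivot* of the lower block. Multiplying the upper rows by an invertible matrix does not change it.

### 1. Choice of the waveform

Approximate $\theta^\circ$ by a trigonometric polynomial in which the harmonics $1,\dots,K$ of every $\sigma_n$ are nonzero. After a shift of $\psi$, which a shift of time will undo, it has the form (5) with $r>0$. By Lemma 1, a further small change makes the parameters good.

For this waveform the good $\mu$ are dense, because $\Phi$ is analytic in $\mu$. The vectors $\zeta,\zeta'$ are independent and do not depend on $\mu$. We can therefore choose a good $\mu$ with

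$$
\Re(M_R\zeta')<0 . \tag{10}
$$

Finally, we change the set-points slightly so that $h=\omega\mathbf e$ holds exactly.

### 2. The averaged system

In (4), write $z_R=re^{i\psi}$ and $z_\alpha=a_\alpha e^{ik\psi}$. Define $\vartheta$ by (5), and let $G$ and $D$ be the block diagonal matrices of the $G_n$ and $D_n$. Then

$$
\dot\vartheta=x+\epsilon G(D\,\delta y-x),\qquad \dot x=\tau(\dot\vartheta-x), \tag{11}
$$

and

$$
\dot\psi=\nu+\epsilon g_R\,\Im(M_R\,\delta y_1e^{-i\psi})/r .
$$

For now, set $\tau=0$ and freeze $x=c\,\mathbf e$, with $c\in\mathbb R$. The variables $X=(a,r,\vartheta\bmod\mathbb R\mathbf e)$ then move at speed $O(\epsilon)$. Dividing their velocities by $\epsilon$ and averaging over $\psi$ gives

$$
\begin{aligned}
a_\alpha'&=g_\alpha(M_\alpha\hat y_\alpha-a_\alpha)-ik\,g_R\,\Im(M_R\zeta)\,a_\alpha\qquad(\alpha<R),\\
r'&=g_R\,r\,\big(\Re(M_R\zeta)-1\big),\\
\vartheta'&=G(h-c\,\mathbf e).
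\end{aligned}\tag{12}
$$

By (7) and $M_R\zeta=1$, the chosen waveform is an equilibrium for $c=\omega$.

### 3. Choice of the time scales

Start with $g_R=0$. By (7), the successive pivots of the variables $a_\alpha$ are $-I_2$. By Lemma 2, we can choose $g_1,\dots,g_{R-1}>0$ in turn, each sufficiently small, so that the Jacobian block of $a$ is Hurwitz.

The pivot of $r$ is $r\,\Re(M_R\zeta')$, which is negative by (10). So the block of $(a,r)$ is Hurwitz for small $g_R>0$.

After dividing out the gains, the linearized equilibrium equations for $(a,r)$ differ from (6) by $O(g_R)$. Eliminating these variables gives

$$
dh=\tilde J\,d\vartheta,\qquad \tilde J=J+O(g_R),\qquad \tilde J\mathbf e=0 .
$$

Fix $g_R$ so small that $\tilde J$ is regular. Since its bordered matrix is invertible, $\tilde J$ has a left null vector $\Pi$ with $\Pi^T\mathbf e=1$. Choose a node $n_0$ at which the phase entry $\Pi_0$ of $\Pi$ is positive.

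We are still free to rescale the first row of each $D_n$. This rescales the corresponding row of $\tilde J$. It preserves regularity, the equation $h=\omega\mathbf e$, the gains $M_\alpha$, and the phase entries of $\Pi$.

Treat the nodes $n\ne n_0$ one after another. By regularity, the $2\times2$ pivot $S_n$ of $\tilde J$ at each step is invertible. Rescale its first row so that $\det S_n>0$ and $S_n$ is not a multiple of the identity.

The functional $Z\mapsto\operatorname{tr}(ZS_n)$ is then nonzero on the traceless matrices. Those with $\det Z>0$ form a nonempty open cone that is invariant under $Z\mapsto-Z$. So there is such a $Z$ with $\operatorname{tr}((I+Z)S_n)<0$. Since

$$
\operatorname{tr}(I+Z)=2,\qquad \det(I+Z)=1+\det Z>0,
$$

both $-(I+Z)$ and $(I+Z)S_n$ are Hurwitz. Put $G_n=\gamma_n(I+Z)$. By Lemma 2, the enlarged Jacobian block is Hurwitz for small $\gamma_n>0$.

At $n_0$, put $G_{n_0}=\operatorname{diag}(\gamma_{n_0},\gamma_0)$. The scalar pivot of the amplitude is nonzero by regularity. Make it negative by the choice of sign of the first row, and take $\gamma_{n_0}>0$ small.

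For $\gamma_0=0$ the phase entry of $\vartheta_{n_0}$ is constant. The Jacobian of (12) on the quotient is then the block just constructed, and is Hurwitz. Fix $\gamma_0>0$ so small that it stays Hurwitz and that

$$
\Pi^TG^{-1}\mathbf e=\Pi_0/\gamma_0+O(1)>0 .
$$

For $c$ near $\omega$ the equilibrium on the quotient persists. It satisfies $G(h-c\,\mathbf e)=\varpi(c)\,\mathbf e$ for a scalar function with $\varpi(\omega)=0$. Differentiating and multiplying by $\Pi^TG^{-1}$ gives

$$
\frac{d\varpi}{dc}(\omega)=-\frac1{\Pi^TG^{-1}\mathbf e}<0 . \tag{13}
$$

### 4. The cycle with frozen $x$

For small $\epsilon$ we can use $\psi$ as the independent variable. The Poincaré map from $\psi=0$ to $\psi=2\pi$ is smooth and has the form

$$
X\mapsto X+\frac{2\pi\epsilon}{\nu}\,V(X,c)+O(\epsilon^2),
$$

where $V$ is the vector field (12). Its Jacobian at the equilibrium is Hurwitz. The implicit function theorem gives a fixed point that depends smoothly on $(c,\epsilon)$ near $(\omega,0)$. Its eigenvalues lie inside the unit circle for small $\epsilon>0$.

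On this cycle, the time average of $\dot\vartheta$ is $(c+\epsilon\,\varpi(c,\epsilon))\,\mathbf e$. The function $\varpi$ is smooth and $\varpi(c,0)=\varpi(c)$. By (13), there is $c=\omega+O(\epsilon)$ with

$$
\varpi(c,\epsilon)=0,\qquad \partial_c\varpi(c,\epsilon)<0 . \tag{14}
$$

Fix a sufficiently small $\epsilon$ and this $c$.

### 5. Releasing $x$

For every frozen $x\in\mathbb R^{2N}$ near $c\,\mathbf e$, the stable fixed point persists. Call it $X(x)$. Let $T(x)$ be the period and $\bar\omega(x)\,\mathbf e$ the time average of $\dot\vartheta$.

For small $\tau$, the full Poincaré map has the form

$$
(X,x)\mapsto\big(P(X,x,\tau),\;x+\tau Q(X,x,\tau)\big)
$$

with smooth $P$ and $Q$. By (11),

$$
Q(X(x),x,0)=T(x)\,\big(\bar\omega(x)\,\mathbf e-x\big).
$$

This vanishes at $x=c\,\mathbf e$. Its derivative there is $T(\mathbf e\,\nabla\bar\omega^T-I)$. The eigenvalues are $-T$ and

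$$
T(\mathbf e^T\nabla\bar\omega-1)=T\epsilon\,\partial_c\varpi,
$$

which is negative by (14).

The implicit function theorem, applied to $(P-X,Q)=0$, gives a fixed point for small $\tau>0$. Apply Lemma 2 to the Jacobian of the Poincaré map minus the identity. The eigenvalues of the map are then either close to those of $\partial_XP$, or of the form $1+\tau\lambda+o(\tau)$ with $\lambda<0$. All lie inside the unit circle.

We have obtained a stable cycle of (4). Along it, $X$ stays within $O(\epsilon)$ of the equilibrium of (12), provided $\tau$ is small enough. Also $\dot\psi=\nu+O(\epsilon)$ and $\dot\vartheta=\omega\mathbf e+O(\epsilon)$. After a shift of time and global phase, the cycle has the form stated in Theorem 2, with arbitrarily small errors. ∎

## Appendix C: Proof of Theorem 3

For lossless lines with susceptances $b_{nm}$,

$$
p_n=\sum_mb_{nm}\,\Im W_{nm},\qquad q_n=\sum_mb_{nm}(W_{nn}-\Re W_{nm}).
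$$

### 1. Absence of steady states

Fix $s$. Suppose that steady states with $\Lambda\ge4/\ell$ exist along a sequence $\eta\to0$, with set-points changed by at most $\eta^2$.

The active powers sum to zero, so $\omega=O(\eta^2)$. Each $p_n$ therefore equals its unperturbed set-point up to $O(\eta^2)$. At the path nodes and the hub, $|u_n|=1+O(\eta^2)$. The power balance at the hub gives

$$
\Lambda\le\Big|\sum_lw_lu_l\Big|+O(\eta). \tag{15}
$$

In particular, $\Lambda$ is bounded.

Let $U$ be the voltage of the tap between $l-1$ and $l$. Its droop equation implies $q\le q_0+\eta^2\rho_0^2$, that is,

$$
2|U|^2-\Re\big[U(u_{l-1}+u_l)^*\big]\le-\Lambda/4+O(\eta).
$$

Thus $U$ is bounded. The left side is at least $-|u_{l-1}+u_l|^2/8$, so

$$
|u_{l-1}+u_l|^2\ge2\Lambda-O(\eta). \tag{16}
$$

Pass to a subsequence along which $\Lambda$ and the voltages converge. In the limit, write $u_{l-1}u_l^*=e^{i\beta_l}$. The power balance of the nodes $0,\dots,l-1$ gives $\sin\beta_l=\Lambda$, and (16) gives $1+\cos\beta_l\ge\Lambda$.

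If $\cos\beta_l<0$, then $0<\Lambda<1$ and $\Lambda+\sqrt{1-\Lambda^2}\le1$, which is false. Hence every $\beta_l$ equals $\beta=\arcsin\Lambda$ modulo $2\pi$. Since $\sin(\beta/2)\ge\Lambda/2$, inequality (15) yields

$$
\Lambda\le\Big|\sum_lw_le^{-il\beta}\Big|
\le\big(\ell\sin(\beta/2)\big)^{-s}
\le\Big(\frac2{\ell\Lambda}\Big)^s\le2^{-s}=\frac1\ell .
$$

This contradicts $\Lambda\ge4/\ell$ and proves (a).

### 2. A solution of rank two

Let $W=\tfrac12(u'u'^\dagger+u''u''^\dagger)$, with the following voltages and a real number $U$.

| | path node $l$ | hub | taps |
|---|---|---|---|
| $u'$ | $(-i)^l$ | $0$ | $0$ |
| $u''$ | $1$ | $1-i$ | $U$ |

Then $W_{nn}=1$ at the path nodes and the hub. Each path line carries active power $1/2$. The line from node $l$ to the hub carries $\eta w_l/2$, and the tap lines carry none. These are the flows required at $\Lambda=1/2$ with $\omega=0$.

At a tap, $W_{nn}=U^2/2$ and $q_n=\eta(U^2-U)$. The remaining droop equation is

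$$
U^2-U+\tfrac18+\eta\big(\tfrac12U^2-1\big)=0 .
$$

Its left side is negative at $U=1/2$ and positive at $U=2$, so it has a root. With this root, $W$ solves (3). The Corollary gives a stable cycle after an arbitrarily small change of set-points, which proves (b). ∎
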